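# Sharp growth of Lipschitz constants in the energy space and applications to data assimilation in fluid mechanics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unforced Navier–Stokes equations on the two-dimensional torus, with fixed viscosity. The flow is observed at finitely many positive times, either through point values of the velocity (Eulerian data) or through the positions of tracers (Lagrangian data). We prove that the Lipschitz constant of either observation operator on the ball of radius $R$ in $L^2$ lies between $\exp(cR^2)$ and $\exp(CR^2)$ for large $R$. The same holds for the solution map. Hence the exponent in the classical stability estimate of Ladyzhenskaya, Lions and Prodi has the optimal order. The lower bound persists when the perturbation is measured in any Sobolev norm. On balls of $H^s$ with $s>0$, by contrast, the constant lies between $\exp(cR)$ and $\exp(CR\log R)$.

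The lower bound in $L^2$ comes from an inverse cascade of infinitesimal errors through order $R^2$ scales of an explicit vortex. As an application, we show that the Lipschitz constant of the Bayesian data misfit meets the growth condition associated with the Fernique theorem in every $H^s$ with $s>0$, and violates it in $L^2$.

## 1. Introduction

The Bayesian approach to inverse problems for functions turns estimates on a forward model into statements about a posterior measure. The constants in these estimates are integrated against a prior, so their growth with the size of the unknown matters. In fluid mechanics they usually come from Gronwall's inequality, and one may suspect that they greatly overstate the sensitivity of the flow. In this paper we show that, for the basic model problem and in the energy norm, they have the correct order.

Consider, on the unit torus $\mathbb T^2$,

$$\partial_tu-\nu\Delta u+u\cdot\nabla u+\nabla \pi=0,\qquad \nabla\cdot u=0,\qquad u(0)=u_0. \tag{1.1}$$

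Let $H$ be the space of square integrable, divergence-free fields of mean zero, with norm $\|\cdot\|$. Let $A$ be the Stokes operator, and let $H^s=D(A^{s/2})$ have norm $\|\cdot\|_s$. The uniqueness theorem of [16, 18] rests on the estimate

$$\|u(t)-v(t)\|\le \exp\big(C\|u_0\|^2/\nu^2\big)\,\|u_0-v_0\|. \tag{1.2}$$

For $u_0\in H$ and $a\in\mathbb R^2$, the tracer equation

$$z(t,a)=a+\int_0^tu(z(s,a),s)\,ds \tag{1.3}$$

has a unique continuous solution [5, 11]. Following Cotter, Dashti, Robinson and Stuart [9], we fix finitely many points $x_j$ and times $t_k>0$, and define the observation operators

$$\mathcal G_E(u_0)=\{u(x_j,t_k)\}_{j,k},\qquad \mathcal G_L(u_0)=\{z(t_k,x_j)\}_{j,k}.$$

It is shown in [9] that $\mathcal G_E$ is Lipschitz on bounded subsets of $H$, and that $\mathcal G_L$ is Lipschitz on bounded subsets of $H^s$ for $s>0$. We ask three questions: (a) can the quadratic exponent, which $\mathcal G_E$ inherits from (1.2), be lowered? (b) is $\mathcal G_L$ Lipschitz on bounded subsets of $H$ itself, and with what constant? (c) what is gained by imposing more regularity?

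For $s,r\ge0$ put

$$L_{s,r}(\mathcal G;R)=\sup\left\{\frac{|\mathcal G(u_0)-\mathcal G(v_0)|}{\|u_0-v_0\|_r}:\ \|u_0\|_s,\|v_0\|_s\le R,\ \ 0\ne u_0-v_0\in H^r\right\}.$$

This quantity is nonincreasing in $r$. Theorems 3.4, 3.6 and 3.7 show that, for both operators, every $r\ge0$ and all large $R$,

$$cR^2\le\log L_{0,r}(\mathcal G;R)\le CR^2, \tag{1.4}$$

$$cR\le\log L_{s,r}(\mathcal G;R)\le CR\log R\qquad(s>0). \tag{1.5}$$

The positive constants may depend on $\nu$, $r$, $s$ and the observation points and times.

The main result is the lower bound in (1.4). The idea is as follows. An unstable eddy of energy $R^2$ multiplies errors by about $e^{cR}$. In two dimensions the energy is invariant under the Navier–Stokes scaling, so the same energy pays for order $R^2$ eddies of fixed Reynolds number and geometrically increasing size. If each of them doubles the error and hands it to the next, the total gain is $e^{cR^2}$.

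There are two difficulties. The eddies must not trigger one another's instabilities, and the error must survive each handover. We meet the first by using a radial flow, which evolves by the heat equation. We meet the second by choosing a profile that is unstable at every instant, with a uniform spectral gap. The flow is a truncation of the vortex with initial velocity

$$M\cos(\beta\log|x|)\,\frac{x^\perp}{|x|^2},$$

where $\beta$ and then $M$ are large and fixed.

### 1.1. Literature in Bayesian inverse problems

Remark 2.6 of [9] identifies growth like $\exp(\epsilon\|u_0\|_X^2)$, for arbitrarily small $\epsilon$, as what is needed to apply the Fernique theorem in a space $X$ carrying the prior. In [10] the same condition is used to transfer rates of convergence from the forward problem to the posterior. Lemma 4.2 of [10] verifies it, in $H^s$ with $s>0$, for the Lipschitz constant of Lagrangian observations of the Stokes equations. Corollary 3.8 below decides exactly which spaces $H^s$, $s\ge0$, have this property for (1.1). The well-posedness theorem of [9] does not use the growth of this Lipschitz constant and is unaffected.

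### 1.2. Literature in fluid mechanics

That errors can travel from small to large scales is an idea of Lorenz [19]. Upper bounds on the derivative of the solution map at high Reynolds number are studied in [17], and numerically in [12]. Growth of order $e^{cR}$ is what classical instabilities provide, such as that of the Kolmogorov flow [20, 8], and we claim no novelty for the lower bound in (1.5). We know of no earlier lower bound for (1.2) that grows faster than exponentially in $\|u_0\|$.

Our method is closest to work on the instability of scale-invariant flows, which was proposed as a route to non-uniqueness by Jia and Šverák [15]. Vishik [22] and Albritton, Brué and Colombo [1] obtain such an instability by taking the amplitude large, so that the linearized Euler operator dominates. We borrow this device. In those works the flow is maintained by a force.

For the unforced planar equations, numerical evidence of a bifurcation of self-similar solutions is given in [2], and large discretely self-similar solutions are constructed in [13]. Binz and Coiculescu [3] find an obstruction to the large-amplitude device. Among decaying self-similar profiles with continuous angular data, only the Oseen vortex has a free amplitude, and it is stable to even vorticity perturbations. Our vortex avoids the obstruction because it is only discretely self-similar. The price is that a Floquet problem replaces the eigenvalue problem. A different, nonlinear cascade towards large scales is used in [7] for data in $BMO^{-1}$.

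The remaining tools are classical: invariant cones, Howard's substitution and semicircle argument [14], Evans functions, and the Dirichlet quotient.

### 1.3. Outline of the paper

Section 2 contains two general lemmas on products of solution operators. In section 3 we construct the cascade and apply it to Eulerian and Lagrangian observations. Two ingredients are postponed. Appendix 1 (section 4) proves the instability of the vortex, and appendix 2 (section 5) proves the upper bounds. Throughout, $c$ and $C$ denote positive constants whose values may vary.

## 2. Growth of products of solution operators

The solution operators that we need to compare do not converge in norm, because of a vanishing viscosity or an expanding domain. We show that they nevertheless come within distance 3 of their limits, and that this is enough to preserve growth.

### 2.1. Invariant cones

**Lemma 2.1.** *Let $T_\alpha$ be bounded operators on a complex Banach space, depending norm-continuously on $\alpha$ in a compact metric space. Let $\rho>1$. Suppose that the spectrum of each $T_\alpha$ misses the circle $|z|=\rho$ and meets its exterior. Then there are an integer $k\ge1$, a number $\delta>0$ and nonempty open sets $\mathcal C_\alpha\not\ni0$ with the following property. If $\operatorname{dist}(\alpha,\alpha')\le\delta$ and $\|S-T_\alpha^k\|\le3$, then*

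$$Sx\in\mathcal C_{\alpha'}\quad\text{and}\quad\|Sx\|\ge\rho^k\|x\|\qquad\text{for all }x\in\mathcal C_\alpha.$$

**Proof.** Let $\Pi_\alpha\neq0$ be the Riesz projection for the spectrum outside the circle. It is norm-continuous in $\alpha$. Let $C_0\ge1$ bound $\|\Pi_\alpha\|$ and $\|I-\Pi_\alpha\|$.

By compactness the resolvents are uniformly bounded on an annulus $\rho_-\le|z|\le\rho_+$, with $\rho_-<\rho<\rho_+$. Integrating $z^k(z-T_\alpha)^{-1}$ over the inner circle and $z^{-k}(z-T_\alpha)^{-1}$ over the outer circle gives

$$\|T_\alpha^k(I-\Pi_\alpha)\|\le C\rho_-^k,\qquad\|T_\alpha^k\Pi_\alpha x\|\ge c\rho_+^k\|\Pi_\alpha x\|.$$

We may therefore fix $k$ such that $\rho^k\ge6C_0+2$ and

$$\|T_\alpha^k(I-\Pi_\alpha)x\|\le\rho^k\|(I-\Pi_\alpha)x\|,\qquad\|T_\alpha^k\Pi_\alpha x\|\ge(2C_0+1)\rho^k\|\Pi_\alpha x\|.$$

Choose $\delta$ so that $\|(\Pi_{\alpha'}-\Pi_\alpha)T_\alpha^k\|\le1$ whenever $\operatorname{dist}(\alpha,\alpha')\le\delta$. Set $\mathcal C_\alpha=\{x:\|(I-\Pi_\alpha)x\|<\|\Pi_\alpha x\|\}$.

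For $x\in\mathcal C_\alpha$ we have $\|x\|<2\|\Pi_\alpha x\|$. Both $\Pi_{\alpha'}Sx-T^k_\alpha\Pi_\alpha x$ and $(I-\Pi_{\alpha'})Sx-T_\alpha^k(I-\Pi_\alpha)x$ have norm at most $(3C_0+1)\|x\|<\rho^k\|\Pi_\alpha x\|$. Hence

$$\|(I-\Pi_{\alpha'})Sx\|<2C_0\rho^k\|\Pi_\alpha x\|\le\|\Pi_{\alpha'}Sx\|\le C_0\|Sx\|,$$

which gives both assertions. $\square$

### 2.2. Linearized vorticity equations

From now on $X$ is the space of even functions in $L^2(\mathbb R^2;\mathbb C)$. A *cell* $Q$ is either $\mathbb R^2$ or a square $[-L/2,L/2]^2$ with periodic boundary conditions. For $\theta\in X$, let $\mathcal K_Q\theta$ be the unique odd, divergence-free field on $Q$ with square integrable gradient whose curl is $\theta|_Q$. When $Q$ is a square, we first subtract the mean of $\theta|_Q$.

We have $\|\nabla\mathcal K_Q\theta\|_{L^2(Q)}\le\|\theta\|$. An odd field has mean zero on circles centred at the origin. Applying Wirtinger's inequality on these circles, after periodic extension if necessary, we obtain

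$$\big\||x|^{-1}\mathcal K_Q\theta\big\|_{L^2(Q)}\le2\|\theta\|. \tag{2.1}$$

Let $\kappa\ge0$, and let $b$ be a real, odd, divergence-free field on $Q\times[0,T]$, smooth with bounded derivatives. Consider

$$\partial_t\theta+b\cdot\nabla\theta+\mathcal K_Q\theta\cdot\nabla\operatorname{curl}b=\kappa\Delta\theta. \tag{2.2}$$

The *solution operator* of $(Q,\kappa,b)$ acts on $X$ by restricting to $Q$, solving (2.2) up to time $T$, and extending by zero.

**Lemma 2.2.** *Let $S$ be the solution operator of $(\mathbb R^2,\kappa,b)$, where $|\nabla^jb|\le C_j(1+|x|)^{-1-j}$ for all $j\ge0$. Let $S_n$ be that of $(Q^n,\kappa_n,b_n)$. Assume that $Q^n=\mathbb R^2$ or that the sides of $Q^n$ tend to infinity, that $\kappa_n\to\kappa$, and that*

$$\sup_{Q^n\times[0,T]}\big(|b_n-b|+|x|\,|\nabla\operatorname{curl}(b_n-b)|\big)\to0. \tag{2.3}$$

*Then $S=E+\Gamma$ and $S_n=E_n+\Gamma_n$, where $E$ and $E_n$ are contractions, $\Gamma$ is compact, and $\|\Gamma_n-\Gamma\|\to0$. In particular $\limsup\|S_n-S\|\le2$.*

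**Proof.** Let $E(t,s)$ and $E_n(t,s)$ be the propagators obtained by deleting the nonlocal term from (2.2). They are contractions. For even $g\in C_c^\infty$, the function $\varphi(t)=E(t,s)g$ is bounded in $H^2(\mathbb R^2)$.

Take even cutoffs $0\le\chi_n\le1$, supported inside $Q^n$ and tending to 1, whose first and second derivatives tend uniformly to zero. Then $\chi_n\varphi$ solves the $n$th advection–diffusion equation up to a residual that tends to zero in $L^2$, uniformly in time. Thus $E_n(t,s)\to E(t,s)$ strongly. The adjoints are propagators of the same kind with the drift reversed, so they too converge strongly.

Put $B_n(t)\theta=-\mathbf 1_{Q^n}\mathcal K_{Q^n}\theta\cdot\nabla\operatorname{curl}b_n(t)$, and define $B(t)$ likewise. These operators are uniformly bounded by (2.1). Suppose that $\theta_n\rightharpoonup\theta$ in $X$. By (2.1) and Rellich's theorem, $\mathcal K_{Q^n}\theta_n$ is precompact in $L^2_{\rm loc}$. Every limit point is odd and divergence free, with square integrable gradient and curl $\theta$, and so equals $\mathcal K_{\mathbb R^2}\theta$.

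Moreover, $\mathbf 1_{Q^n}|x|\nabla\operatorname{curl}b_n$ converges uniformly to $|x|\nabla\operatorname{curl}b$, which vanishes at the origin and at infinity. Together with (2.1), this gives $B_n(t)\theta_n\to B(t)\theta$ strongly. The same argument gives $B(t)\theta_n\to B(t)\theta$. Therefore $B(t)$ is compact and $\|B_n(t)-B(t)\|\to0$.

Finally, iterating Duhamel's formula gives

$$S_n-E_n(T,0)=\sum_{j\ge1}\int_{0<s_1<\dots<s_j<T}E_n(T,s_j)B_n(s_j)\cdots B_n(s_1)E_n(s_1,0)\,ds.$$

Each integrand converges in norm to a compact operator, because $B$ is compact and the propagators converge strongly together with their adjoints. The $j$th integrand is bounded by $C^j$, and its simplex has volume $T^j/j!$. Dominated convergence completes the proof. $\square$

## 3. Data assimilation in fluid mechanics

For smooth data, the derivative of the solution map at $u_0$ in the direction $w(0)$ is the solution of

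$$\frac{dw}{dt}+\nu Aw=h:=-P(u\cdot\nabla w+w\cdot\nabla u), \tag{3.1}$$

where $P$ is the Leray projector. The corresponding derivative $Z(t,a)$ of a tracer position solves

$$\partial_tZ=\nabla u(z,t)Z+w(z,t),\qquad Z(0,a)=0. \tag{3.2}$$

We bound Lipschitz constants from below by these derivatives at interior points of a ball. We allow $w$ to be complex, since passing to its real or imaginary part costs at most a factor 2.

If $u$ solves (1.1) with viscosity $\nu$, then $\mu u(x,\mu t)$ solves it with viscosity $\mu\nu$ and has trajectories $z(\mu t,a)$. The observation times are arbitrary, so it is enough to carry out the construction for one value of $\nu$.

### 3.1. An inverse cascade of errors

Let $\Delta_4$ be the Laplacian on $\mathbb R^4$. For $\beta\ge1$ define the radial functions

$$F_\beta=e^{\beta^{-2}\Delta_4}|y|^{-2+i\beta},\qquad\Omega_\alpha=\operatorname{Re}(e^{i\alpha}F_\beta),\qquad\alpha\in\mathbb R/2\pi\mathbb Z. \tag{3.3}$$

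For even $m\ge2$, let $X_m\subset X$ consist of the functions $g(|x|)e^{im\phi}$, where $\phi$ is the polar angle. On $X_m$, the Euler equation linearized about $\Omega_\alpha(|x|)x^\perp$ has the bounded generator

$$\mathcal L_\alpha\theta=-im\Omega_\alpha\theta-\mathcal K_{\mathbb R^2}\theta\cdot\nabla\operatorname{curl}(\Omega_\alpha x^\perp).$$

Theorem 4.4 provides $\beta$, $m$ and $\gamma>0$ such that, for every $\alpha$, the spectrum of $\mathcal L_\alpha$ misses the line $\operatorname{Re}z=\gamma$ and meets the half-plane to its right. We fix these numbers and take $\nu=\beta^{-2}$.

For $M>0$ define

$$\Omega(\cdot,t)=e^{\nu t\Delta_4}\big(|y|^{-2}\cos(\beta\log|y|)\big)=\operatorname{Re}\big[t^{-1+i\beta/2}F_\beta(\cdot/\sqrt t)\big],\qquad U(x,t)=M\Omega(|x|,t)x^\perp.$$

We have $\Delta(\Omega x^\perp)=(\Delta_4\Omega)x^\perp$, and $U\cdot\nabla U=-M^2\Omega^2x$ is a gradient. Hence $U$ solves the unforced Navier–Stokes equations in the plane. By lemma 4.1,

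$$|\nabla^jU(x,t)|\le C_jM(|x|+\sqrt t)^{-1-j}. \tag{3.4}$$

Set $p=e^{4\pi/\beta}$. Then $\ell U(\ell x,\ell^2t)=U(x,t)$ whenever $\ell^2$ is an integer power of $p$.

Let $\mathcal S(t,t')$ be the propagator of (2.2) for $(\mathbb R^2,\nu,U)$, and let $D_\ell\theta=\ell\,\theta(\ell\,\cdot)$, which is unitary on $X$. By the scale invariance, the period map $\mathcal P=D_{\sqrt p}\,\mathcal S(p,1)$ satisfies

$$\mathcal P^n=D_{p^{n/2}}\,\mathcal S(p^n,1). \tag{3.5}$$

**Lemma 3.1.** *For every $q>0$ there are $M>0$ and $\rho>p^q$ such that the spectrum of $\mathcal P$ on $X$ misses the circle $|z|=\rho$ and meets its exterior.*

**Proof.** Apply lemma 2.1 to $T_\alpha=e^{\mathcal L_\alpha}$ on $X_m$, with the circle of radius $e^\gamma$. This gives $k$ and $\delta$, independent of $M$. For $\tau>0$ put

$$\tau'=(1+k/M)\tau,\qquad\alpha(\tau)=\tfrac\beta2\log\tau,\qquad S_\tau=D_{\sqrt{\tau'}}\,\mathcal S(\tau',\tau)D_{\sqrt\tau}^{-1}.$$

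The operator $S_\tau$ preserves $X_m$, since it commutes with rotations.

Substitute $x=\sqrt\tau\,\xi$ and $t=\tau(1+s/M)$. Then $S_\tau$ becomes $D_{\sqrt{1+k/M}}$ times the solution operator on $0\le s\le k$ with viscosity $\nu/M$ and drift

$$\operatorname{Re}\Big[e^{i\alpha(\tau)}(1+s/M)^{-1+i\beta/2}F_\beta\big(|\xi|/\sqrt{1+s/M}\big)\Big]\xi^\perp.$$

Along any sequence with $M\to\infty$ and $\alpha(\tau)\to\alpha$ modulo $2\pi$, lemma 2.2 applies with limit $(\mathbb R^2,0,\Omega_\alpha\xi^\perp)$. The additional dilation is unitary and tends strongly to the identity, so it does not alter the norm limit of the compact part. By compactness of the circle of phases, for all large $M$,

$$\|S_\tau-e^{k\mathcal L_{\alpha(\tau)}}\|_{X_m\to X_m}\le3\qquad\text{for every }\tau>0.$$

Increase $M$ so that also $\frac\beta2\log(1+k/M)\le\delta$, $1+k/M\le p$ and $\gamma M>q$. With $s_j=(1+k/M)^j$, lemma 2.1 yields

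$$\|\mathcal S(s_j,1)\|\ge e^{\gamma kj}\ge s_j^{\gamma M}.$$

Each interval $[p^n,p^{n+1}]$ contains some $s_j$. For this $j$, the norm $\|\mathcal S(s_j,p^n)\|=\|\mathcal S(s_jp^{-n},1)\|$ is bounded independently of $n$. By (3.5), $\mathcal P$ has spectral radius at least $p^{\gamma M}>p^q$.

By lemma 2.2, $\mathcal P$ is a contraction plus a compact operator. Its spectrum outside the closed unit disc is therefore discrete, and a suitable $\rho$ exists. $\square$

We next move the vortex to the torus, which we identify with $Q_1=[-\frac12,\frac12]^2$. Errors made at time $t$ are amplified by at most a power of $1/t$. We therefore cut off the vortex in such a way that the error vanishes to infinite order at $t=0$.

**Lemma 3.2.** *Fix $M$. There are $t_*\in(0,1]$ and $C$ such that, for each $\tau\in(0,t_*)$, the unforced Navier–Stokes equations have a smooth odd solution $u^\tau$ on $\mathbb T^2\times[\tau,\infty)$ with*

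$$\|u^\tau(t)-U(t)\|_{W^{4,2}(Q_1)}\le C\qquad(\tau\le t\le t_*).$$

**Proof.** Take smooth radial cutoffs $\chi_1$ and $\chi_2$. They equal 1 up to the radii $1/16$ and $1/4$, and vanish beyond the radii $1/8$ and $1/3$, respectively. Set

$$\widetilde\Omega=e^{\nu t\Delta_4}\big(\chi_1|y|^{-2}\cos(\beta\log|y|)\big),\qquad\bar u=M\chi_2\widetilde\Omega\,x^\perp.$$

The initial value of $\Omega-\widetilde\Omega$ is smooth with bounded derivatives. Together with (3.4), this shows that every spatial derivative of $\bar u-U$ is bounded on $Q_1\times(0,1]$. In particular $\|\nabla^j\bar u\|_{L^\infty}\le C_jt^{-(j+1)/2}$.

The field $\bar u\cdot\nabla\bar u$ is the gradient of a periodic function. The residual $e=\partial_t\bar u-\nu\Delta\bar u$ is supported in $1/4\le|x|\le1/3$, at a positive distance from the support of $\chi_1$. Hence $\|e(t)\|_4\le C_lt^l$ for every $l$.

Let $u^\tau$ be the solution with $u^\tau(\tau)=\bar u(\tau)$. It is odd by uniqueness. Put $v=u^\tau-\bar u$ and $\mathcal N^2=\sum_{j=0}^4t^j\|\nabla^jv\|^2$. In the energy estimate for $\nabla^jv$, the transport terms of highest order cancel. The other terms are controlled by

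$$t^{j/2}\|\nabla^i\bar u\|_{L^\infty}\|\nabla^{j+1-i}v\|\le C\mathcal N/t\qquad(1\le i\le j+1)$$

and by

$$|(\nabla^j(v\cdot\nabla v),\nabla^jv)|\le C\|\nabla v\|_{L^\infty}\|\nabla^jv\|^2,\qquad\|\nabla v\|_{L^\infty}\le C\|v\|_1^{1/2}\|v\|_3^{1/2}\le C\mathcal N/t.$$

As long as $\mathcal N\le1$ and $t\le1$, we therefore have $\mathcal N'\le C_*\mathcal N/t+C_lt^l$, with $C_*$ independent of $l$ and $\tau$. For $l>\max(C_*,1)$ this gives

$$\mathcal N(t)\le C_l\int_0^t(t/s)^{C_*}s^l\,ds\le C_lt^{l+1}.$$

The bootstrap closes for $t\le t_*$, with $t_*$ independent of $\tau$, and then $\|v\|_4\le Ct^{-2}\mathcal N\le C$. $\square$

**Theorem 3.3.** *Let $\nu>0$, $r\ge0$ and $\epsilon>0$. There are $c,C>0$ such that, for every large integer $N$, there exist smooth solutions $u$ of (1.1) and $w$ of (3.1) with*

$$\|u(0)\|^2\le CN,\qquad\|w(0)\|_r\le1,$$

*and, for all $t\ge\epsilon$,*

$$\|w(t)\|\ge c\,e^{cN-Ct},\qquad\|w(t)\|_1\le C\|w(t)\|,\qquad\|u(t)\|_{C^1}\le Ce^{-ct}. \tag{3.6}$$

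**Proof.** We may assume that $\nu=\beta^{-2}$ and that $r$ is a positive integer. Take $M$ and $\rho$ from lemma 3.1 with $q=1+r/2$. Apply lemma 2.1 again, now to the single operator $\mathcal P$ on the whole of $X$. This gives a new integer $k$ and a cone $\mathcal C$. Put $\tau_j=p^{-kj}$ and $u=u^{\tau_N}$. We shift the initial time from $\tau_N$ to $0$ at the end of the proof.

*Energy.* By (3.4) and lemma 3.2, $|u(x,\tau_N)|\le C(|x|+\sqrt{\tau_N})^{-1}$ on $Q_1$. Thus $\|u(\tau_N)\|^2\le CN$.

*The cascade.* Let $j<N$, $\tau_j\le t_*$ and $\ell=\sqrt{\tau_{j+1}}$. Consider the drift $\ell u(\ell x,\ell^2t)$ on the cell $\ell^{-1}Q_1$, for $1\le t\le p^k$. By lemma 3.2 and the embedding $W^{4,2}\subset C^2$, its distance from $U$ in the sense of (2.3) is at most $C\ell$, uniformly in $N$.

Let $S_j$ be $D_{p^{k/2}}$ times the solution operator for this drift and viscosity $\nu$. By lemma 2.2 and (3.5) there is $J$, independent of $N$, such that

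$$\|S_j-\mathcal P^k\|\le3\qquad(J\le j<N).$$

Enlarge $J$ so that $\tau_J\le\min(\epsilon,t_*)$.

Even functions in $C_c^\infty$ with zero integral are dense in $X$, so we may fix one, $g$, in $\mathcal C$. For large $N$ the function $D_{\sqrt{\tau_N}}^{-1}g$ is supported inside $Q_1$. Let $w$ solve (3.1) with this vorticity at time $\tau_N$, and let $\theta=\operatorname{curl}w$. Then $\|w(\tau_N)\|_r\le C\tau_N^{-r/2}$.

Extend $\theta$ by zero outside $Q_1$. The functions $g_j=D_{\sqrt{\tau_j}}\theta(\tau_j)$ satisfy $g_N=g$ and $g_j=S_jg_{j+1}$. Lemma 2.1 gives

$$\|\theta(\tau_J)\|>\|\theta(\tau_{J+1})\|,\qquad\|\theta(\tau_J)\|\ge\rho^{k(N-J)}\|g\|\ge c\tau_N^{-q}. \tag{3.7}$$

*Later times.* On $[\tau_{J+1},\tau_J]$, the flow $u$ is bounded in $H^4$ uniformly in $N$. By the two-dimensional regularity theory [21], its $H^3$ norm remains uniformly bounded afterwards. Its energy decays exponentially, so interpolation gives $\|u(t)\|_{C^1}\le Ce^{-ct}$ for $t\ge\tau_{J+1}$.

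Let $t'$ maximize $\|\theta\|$ on $[\tau_{J+1},\tau_J]$. By (3.7) it is not the left endpoint, so $\frac d{dt}\|\theta\|^2\ge0$ at $t'$. The vorticity equation then gives $\nu\|\nabla\theta\|^2\le C\|w\|\,\|\theta\|$ at that time. By the Poincaré inequality,

$$c\tau_N^{-q}\le\|\theta(t')\|=\|w(t')\|_1\le C\|w(t')\|.$$

In (3.1) we have $\|h\|\le C\|u\|_{C^1}\|w\|_1$. The Dirichlet quotient $\lambda=\|w\|_1^2/\|w\|^2$ therefore satisfies

$$\lambda'=\frac{-2\nu\|(A-\lambda)w\|^2+2\operatorname{Re}(h,(A-\lambda)w)}{\|w\|^2}\le\frac{\|h\|^2}{2\nu\|w\|^2}\le C\|u\|_{C^1}^2\lambda.$$

It follows that $\lambda\le C$ and $\frac d{dt}\log\|w\|\ge-C$ for all $t\ge t'$. In particular $\|w(t)\|\ge c\tau_N^{-q}e^{-Ct}$. Divide $w$ by $C\tau_N^{-r/2}$ and note that $\tau_N^{r/2-q}=p^{kN}$. Shifting time now gives (3.6). $\square$

### 3.2. Eulerian data assimilation

**Theorem 3.4.** *Fix $\nu>0$, $r\ge0$ and the observation points and times. There are $c,C>0$ such that, for all large $R$,*

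$$e^{cR^2}\le L_{0,r}(\mathcal G_E;R)\le e^{CR^2}.$$

*For each fixed $t>0$, bounds of the same form hold for the solution map $u_0\mapsto u(t)\in H$ of (1.1).*

**Proof.** The upper bounds follow from lemma 5.2 with $K=1$ and $\mathcal E=R^2$.

For the lower bounds, apply theorem 3.3 with $\epsilon=t_1$ and $N=\lfloor c'R^2\rfloor$, where $c'$ is so small that $\|u(0)\|\le R/2$. For large $R$ we get $\|w(t_1)\|\ge e^{cR^2}$. Since $t_1>0$ is arbitrary, this proves the assertion about the solution map.

At some point $x$ we have $|w(x,t_1)|\ge\|w(t_1)\|$. Translating $u$ and $w$ moves this point to $x_1$, which proves the assertion about $\mathcal G_E$. $\square$

In particular, the factor in (1.2) cannot be replaced by $\exp(o(R^2))$ on the ball of radius $R$. This remains true at a single fixed time, and with $\|u_0-v_0\|$ replaced by any Sobolev norm.

### 3.3. Lagrangian data assimilation

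A tracer integrates the perturbation in time, so a large $w$ could be hidden by cancellation at the instant of observation. We show that cancellation cannot occur at both of two well-separated late times, and then rescale. Norms of $Z(t,\cdot)$ are taken in $L^2(\mathbb T^2)$.

**Lemma 3.5.** *Let $u,w$ be as in theorem 3.3 with $\epsilon=t_1$. There are an integer $n\ge1$ and $c>0$, independent of $N$, such that*

$$\|Z(n^2t_1)\|+\|Z(4n^2t_1)\|\ge c\|w(n^2t_1)\|.$$

**Proof.** Write $s_1=n^2t_1$, $s_2=4s_1$, $w_1=w(s_1)$ and $\eta=\int_{s_1}^\infty\|u\|_{C^1}dt$. By (3.6), $\eta\to0$ as $n\to\infty$, uniformly in $N$. The constants below depend on neither $n$ nor $N$. The energy estimate for (3.1), together with (3.6), gives

$$\|w(t)\|_1\le Ce^{-4\pi^2\nu(t-s_1)}\|w_1\|\qquad(t\ge s_1). \tag{3.8}$$

Let $\mathcal I=\int_{s_1}^{s_2}w\,dt$. Integrating (3.1), we find

$$\nu\mathcal I=A^{-1}\Big(w_1-w(s_2)+\int_{s_1}^{s_2}h\,dt\Big).$$

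By interpolation and (3.6), $\|A^{-1}w_1\|\ge\|w_1\|^3/\|w_1\|_1^2\ge c\|w_1\|$. By (3.8), the other two terms are at most $C(e^{-cn^2}+\eta)\|w_1\|$. So $\|\mathcal I\|\ge c\|w_1\|$ for large $n$.

The maps $a\mapsto z(t,a)$ preserve area. Hence (3.2) and (3.8) give $\|Z(t)\|\le C(\|Z(s_1)\|+\|w_1\|)$ for $t\ge s_1$. Differentiating $w(z(s,a),t)$ in $s$ gives

$$\|w(z(t,\cdot),t)-w(z(s_1,\cdot),t)\|\le\eta\|w(t)\|_1.$$

Integrating (3.2) over $[s_1,s_2]$, we conclude that

$$\|Z(s_2)-Z(s_1)-\mathcal I(z(s_1,\cdot))\|\le C\eta\big(\|Z(s_1)\|+\|w_1\|\big).$$

Since $\|\mathcal I(z(s_1,\cdot))\|=\|\mathcal I\|$, the result follows on taking $n$ large. $\square$

**Theorem 3.6.** *The operator $\mathcal G_L$ for (1.1) is Lipschitz on bounded subsets of $H$. For fixed $\nu>0$, $r\ge0$, release points and observation times, there are $c,C>0$ such that, for all large $R$,*

$$e^{cR^2}\le L_{0,r}(\mathcal G_L;R)\le e^{CR^2}.$$

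**Proof.** Lemma 5.2 gives the Lipschitz property and the upper bound. By lemma 3.5 and (3.6), there is $l\in\{n,2n\}$ with $\|Z(l^2t_1)\|\ge ce^{cN}$.

Since $l$ is an integer, $lu(lx,l^2t)$ and $lw(lx,l^2t)$ solve (1.1) and (3.1) on $\mathbb T^2$. Their initial norms are at most $lC\sqrt N$ in $H$ and $l^{r+1}$ in $H^r$, respectively. The associated solution of (3.2) is $l^{-1}Z(l^2t,la)$.

At time $t_1$ this has modulus at least $ce^{cN}$ for some $a$, and a translation moves $a$ to $x_1$. Since $n$ is fixed, we may again take $N=\lfloor c'R^2\rfloor$ with $c'$ small. $\square$

### 3.4. Smoother initial conditions

**Theorem 3.7.** *Fix $\nu>0$, $s>0$, $r\ge0$ and $\mathcal G\in\{\mathcal G_E,\mathcal G_L\}$. There are $c,C>0$ such that, for all large $R$,*

$$e^{cR}\le L_{s,r}(\mathcal G;R)\le e^{CR\log R}.$$

**Proof.** For the upper bound use lemma 5.2 with $K=R^{1/s}$ and $\mathcal E=1$. For the lower bounds we use two classical flows of amplitude $M=c'R$, with $c'$ small.

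In the Lagrangian case, translate $x_1$ to the origin and write $x=(\xi_1,\xi_2)$. Take the Taylor–Green flow

$$u=Me^{-8\pi^2\nu t}(\sin2\pi\xi_1\cos2\pi\xi_2,\,-\cos2\pi\xi_1\sin2\pi\xi_2)$$

and $w=\partial_1u$. The tracer stays at the origin, where (3.2) gives $Z_1'=2\pi Me^{-8\pi^2\nu t}(Z_1+1)$. Hence $Z_1(t_1)=e^{cM}-1$, while $\|w(0)\|_r\le CM$.

In the Eulerian case take $u=(b(t)\sin4\pi\xi_2,0)$ with $b=Me^{-16\pi^2\nu t}$. As in [20], write $\operatorname{curl}w=\sum_j\theta_j(t)e^{2\pi i(\xi_1+2j\xi_2)}$, and choose $\theta_j(0)=\delta_{j0}$. Then

$$\theta_j'=-\nu\lambda_j\theta_j+\pi b\,(\rho_{j+1}\theta_{j+1}-\rho_{j-1}\theta_{j-1}),\qquad\lambda_j=4\pi^2(1+4j^2),\quad\rho_j=1-\frac4{1+4j^2}.$$

The solution is real, and $\theta_{-j}=(-1)^j\theta_j$. Here $\rho_0=-3$, $\rho_1=1/5$, and $0<\rho_j<1$ for $j\neq0$. We compute

$$\frac d{dt}\sum\rho_j\theta_j^2=-2\nu\sum\lambda_j\rho_j\theta_j^2\le-2\nu\lambda_0\sum\rho_j\theta_j^2.$$

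Thus $2\sum_{j\ge1}\rho_j\theta_j^2<3\theta_0^2$ at all times. It follows that $\theta_0>0$, $|\theta_1|<3\theta_0$ and $|\rho_2\theta_2|<2\theta_0$. Therefore $\theta_1'\ge-\nu\lambda_1\theta_1+\pi b\theta_0$, so that $\theta_1\ge0$, and

$$(\theta_0+\theta_1)'\ge\big(\tfrac25\pi b-\nu\lambda_1\big)(\theta_0+\theta_1).$$

This gives $2\pi\|w(t_1)\|\ge\theta_0(t_1)\ge e^{cM-C}$. We finish by translating, as in theorem 3.4. $\square$

### 3.5. Consequences for the Bayesian problem

With Gaussian observational noise of positive definite covariance $\Sigma$, the posterior density with respect to the prior is proportional to $e^{-\Phi}$, where

$$\Phi(u_0;y)=\tfrac12\big|\Sigma^{-1/2}(y-\mathcal G(u_0))\big|^2.$$

As in assumption 2.4(ii) of [9], let $K_2(R)$ be the best Lipschitz constant of $\Phi(\cdot\,;y)$ on the ball of radius $R$ in $H^s$, uniformly over $|y|\le R$.

**Corollary 3.8.** *Let $\mathcal G$ be $\mathcal G_E$ or $\mathcal G_L$ for (1.1), and let $s\ge0$.*

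*(i) The bound $K_2(R)=O(e^{\epsilon R^2})$ holds for every $\epsilon>0$ if and only if $s>0$. For $s=0$ and large $R$ we have $cR^2\le\log K_2(R)\le CR^2$.*

*(ii) Nevertheless, the Lipschitz constant of $\mathcal G$ on the open unit ball of $H$ centred at $u_0$ has finite moments of all orders under every Gaussian measure on $H$.*

**Proof.** On the ball of radius $R$ we have $|\mathcal G|\le|\mathcal G(0)|+RL_{s,s}$. Also $\Phi(u_0;-y)-\Phi(u_0;y)=2\langle\Sigma^{-1}y,\mathcal G(u_0)\rangle$. For $R\ge1$ these facts give

$$cL_{s,s}\le K_2\le CR(1+L_{s,s})^2,$$

and (i) follows from theorems 3.4, 3.6 and 3.7.

By lemma 5.2, the constant in (ii) is at most

$$\exp\big(C\|(I-P_K)u_0\|^2\big)\exp\big(CR\log(KR)\big),\qquad R=2+\|u_0\|.$$

Here $P_K$ projects onto wave numbers of modulus less than $K$, and $C$ is independent of $K$. The covariance of $(I-P_K)u_0$ tends to zero in norm as $K\to\infty$. Hence any prescribed moment of the first factor is finite for large $K$. All moments of the second factor are finite by the Fernique theorem, and the Cauchy–Schwarz inequality gives (ii). $\square$

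## 4. Appendix 1: An unstable log-periodic vortex

For large $\beta$, the profile $\Omega_\alpha$ of (3.3) consists of many thin rings turning in alternate directions. We average the Rayleigh equation over these rings. The averaged equation does not depend on $\alpha$, which is why one spectral gap serves for all phases. In this section $r=e^s$ denotes the radius.

### 4.1. The profile

Put $W(r)=r^{-2}e^{-1/r^2}$, and note that $\max W=1/e$.

**Lemma 4.1.** *With $C$ independent of $\beta\ge1$,*

$$|F_\beta(r)|\le r^{-2},\qquad|F_\beta(0)|\le C\beta^{-2},\qquad|F_\beta(r)-F_\beta(0)|\le Cr^2. \tag{4.1}$$

*For each $r>0$, $r^{-i\beta}F_\beta(r)\to W(r)$ as $\beta\to\infty$. For fixed $\beta$, $|\nabla^jF_\beta(y)|\le C_{j,\beta}(1+|y|)^{-2-j}$.*

**Proof.** The first bound holds because $|y|^{-2}$ is superharmonic on $\mathbb R^4$. Next, in the sense of distributions,

$$\Delta_4^2|y|^{2+i\beta}=i\beta(2+i\beta)^2(4+i\beta)\,|y|^{-2+i\beta}.$$

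The coefficient has modulus at least $\beta^4$. Moving the derivatives onto the heat kernel, whose width is $1/\beta$, we get

$$|\nabla^jF_\beta(y)|\le C_j\beta^j(|y|^2+\beta^{-2}).$$

The case $j=0$ gives the second bound in (4.1), and the third for $r\ge1/\beta$. The case $j=2$ gives the third for $r\le1/\beta$, since $\nabla F_\beta(0)=0$.

Let $G$ be a standard Gaussian vector in $\mathbb R^4$, and let $V=re_1+\sqrt2\,G/\beta$. Then $F_\beta(r)=\mathbb E|V|^{-2+i\beta}$, and almost surely

$$r^{-i\beta}|V|^{-2+i\beta}\to r^{-2}e^{i\sqrt2G_1/r}.$$

The density of $V$ on $|y|<r/2$ is bounded uniformly in $\beta$, so $\mathbb E|V|^{-3}$ is bounded. By uniform integrability we may take expectations, and the limit is $W(r)$.

For the last assertion, split $|y|^{-2+i\beta}$ into an integrable function of compact support and a smooth function satisfying the stated bounds. Convolution with a Gaussian makes the first a Schwartz function and preserves the bounds on the second. $\square$

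### 4.2. The Rayleigh equation

Consider systems on $\mathbb R$ of the form

$$Y'=\mathcal A(s)Y,\qquad\mathcal A=\begin{pmatrix}1&q_1\\(m^2-1)q_2&-1\end{pmatrix}, \tag{4.2}$$

where, for some $v_\pm\ne0$,

$$|q_1(s)-v_\pm^{-2}|+|q_2(s)-v_\pm^2|\le Ce^{-2|s|}\qquad(\pm s\ge0). \tag{4.3}$$

The limiting matrices $\mathcal A_\pm$ both have eigenvalues $m$ and $-m$. Define a solution $Y^-=e^{ms}\widetilde Y$ by the Volterra equation

$$\widetilde Y(s)=\binom{1}{(m-1)v_-^2}+\int_{-\infty}^se^{(\mathcal A_--m)(s-s')}\big(\mathcal A(s')-\mathcal A_-\big)\widetilde Y(s')\,ds'. \tag{4.4}$$

The matrix exponential in (4.4) is bounded. Define $Y^+$ in the same way, with $e^{ms}Y^+\to(1,-(m+1)v_+^2)^{T}$ as $s\to+\infty$.

The *Evans function* is $d=\det(Y^-(0),Y^+(0))$. By Levinson's theorem [6, chapter 3, section 8], a solution that is not a multiple of $Y^\pm$ has first component asymptotic to a nonzero multiple of $e^{m|s|}$ as $s\to\pm\infty$.

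For $\operatorname{Im}\zeta>0$, let $d_{\beta,\alpha}(\zeta)$ be the Evans function for

$$q_1=(\Omega_\alpha-\zeta)^{-2},\qquad q_2=(\Omega_\alpha-\zeta)^2.$$

By (4.1), condition (4.3) holds with $v_+=-\zeta$ and $v_-=\Omega_\alpha|_{r=0}-\zeta$. It holds uniformly in $\beta$ and $\alpha$, and locally uniformly in $\zeta$. Iterating (4.4) shows that the functions $d_{\beta,\alpha}$ are holomorphic, and bounded on compact sets uniformly in $\beta$ and $\alpha$.

**Lemma 4.2.** *For $\operatorname{Im}\zeta>0$, the number $-im\zeta$ belongs to the spectrum of $\mathcal L_\alpha$ if and only if $d_{\beta,\alpha}(\zeta)=0$. In that case $|\zeta|\le C_1:=\sup_{\beta\ge1}\|F_\beta\|_{L^\infty}$.*

**Proof.** By the proof of lemma 2.2, $\mathcal L_\alpha$ is a compact perturbation of a bounded skew-adjoint operator. Its spectrum in the open right half-plane therefore consists of eigenvalues.

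Let $\theta=g(s)e^{im\phi}\in X_m$, so that $e^sg\in L^2(\mathbb R)$. Then $\mathcal K_{\mathbb R^2}\theta=\nabla^\perp(\psi(s)e^{im\phi})$, where $\psi''-m^2\psi=e^{2s}g$. By (2.1) we have $e^{-s}\psi\in L^2(\mathbb R)$, and this condition determines $\psi$. With primes denoting derivatives in $s$, the equation $\mathcal L_\alpha\theta=-im\zeta\theta$ reads

$$(\Omega_\alpha-\zeta)(\psi''-m^2\psi)=(\Omega_\alpha''+2\Omega_\alpha')\psi.$$

Following Howard, put $\psi=(\Omega_\alpha-\zeta)f$. The equation becomes (4.2) for $Y=(f,\,q_2(f'-f))^T$.

The condition $e^{-s}\psi\in L^2$ excludes growth like $e^{m|s|}$ at either end, so an eigenvalue is a zero of $d_{\beta,\alpha}$. Conversely, a zero gives $\psi=O(e^{-m|s|})$. Since $\Omega_\alpha''+2\Omega_\alpha'$ is bounded, the corresponding $g$ satisfies $e^sg\in L^2$.

Multiplying the second row of (4.2) by $\bar f$ and integrating gives

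$$\int(\Omega_\alpha-\zeta)^2\big(|f'-f|^2+(m^2-1)|f|^2\big)\,ds=0.$$

This is a real quadratic equation with roots $\zeta$ and $\bar\zeta$. Their product is a weighted average of $\Omega_\alpha^2$, so $|\zeta|\le C_1$. The constant $C_1$ is finite by (4.1). $\square$

### 4.3. The averaged problem

Let $d_\infty(\zeta)$ be the Evans function, with $v_\pm=-\zeta$, for

$$\bar q_1=\frac1{2\pi}\int_0^{2\pi}\frac{d\vartheta}{(W\cos\vartheta-\zeta)^2},\qquad\bar q_2=\tfrac12W^2+\zeta^2.$$

It is holomorphic in the upper half-plane.

**Lemma 4.3.** *If $m$ is large enough, then $d_\infty(i)\ne0$, and $d_\infty(i\sigma_*)=0$ for some $\sigma_*\in(\frac1{10},1)$.*

**Proof.** The average of $(W\cos\vartheta-i\sigma)^{-1}$ over $\vartheta$ is $i(\sigma^2+W^2)^{-1/2}$. Differentiating, we find $\bar q_1=-\sigma(\sigma^2+W^2)^{-3/2}$ at $\zeta=i\sigma$. On $H^1(\mathbb R)$ define the forms

$$\mathfrak p_\sigma(f)=\int\Big(\frac{(\sigma^2+W^2)^{3/2}}\sigma|f'-f|^2+(m^2-1)\sigma^2|f|^2\Big)ds,\qquad\mathfrak k(f)=\frac{m^2-1}2\int W^2|f|^2ds.$$

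Eliminating the second component from (4.2) gives the Euler–Lagrange equation of $\mathfrak p_\sigma-\mathfrak k$. Hence $d_\infty(i\sigma)=0$ exactly when this form has a nontrivial kernel.

Since $\int|f'-f|^2=\int(|f'|^2+|f|^2)$, the form $\mathfrak p_\sigma$ is coercive. It depends continuously on $\sigma>0$, and $\mathfrak k$ is compact. So $\mu(\sigma)=\max_{f\ne0}\mathfrak k(f)/\mathfrak p_\sigma(f)$ is attained and is continuous in $\sigma$.

We have $\mu(1)\le\frac12e^{-2}<1$, whence $d_\infty(i)\neq0$. Now fix a nonzero test function supported where $W^2/2>1/50$. At $\sigma=1/10$, its quotient has a limit of at least 2 as $m\to\infty$. Thus $\mu(1/10)>1$ for large $m$. At some intermediate $\sigma_*$ we have $\mu(\sigma_*)=1$, and a maximizer lies in the kernel. $\square$

**Theorem 4.4.** *There are $\beta\ge1$, an even $m\ge2$ and $\gamma>0$ such that, for every $\alpha$, the spectrum of $\mathcal L_\alpha$ on $X_m$ misses the line $\operatorname{Re}z=\gamma$ and meets the half-plane $\operatorname{Re}z>\gamma$.*

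**Proof.** Fix an even $m$ as in lemma 4.3. Let $\beta_n\to\infty$, and let $\alpha_n$ be arbitrary. By lemma 4.1, the difference

$$\operatorname{Re}\big(e^{i\alpha_n}F_{\beta_n}(e^s)\big)-W(e^s)\cos(\beta_ns+\alpha_n)$$

tends to zero pointwise and boundedly. For fixed $\zeta$, it follows that $q_1$ and $q_2$ converge weak-$*$ in $L^\infty$ to $\bar q_1$ and $\bar q_2$. Also $v_-\to-\zeta$.

By (4.3) and Gronwall's inequality, the solutions of (4.4) are uniformly bounded and uniformly Lipschitz on $(-\infty,0]$. Every locally uniform limit point solves (4.4) with the averaged coefficients. Indeed, weak-$*$ convergence handles bounded intervals, and (4.3) controls the tail. The averaged equation has a unique bounded solution, so the whole sequence converges.

The same argument applies to $Y^+$. Thus $d_{\beta_n,\alpha_n}\to d_\infty$ pointwise, and locally uniformly by Vitali's theorem.

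The zeros of $d_\infty$ are isolated. Choose $\sigma_0\in(0,\sigma_*)$ so that none lies on the compact set $\{\operatorname{Im}\zeta=\sigma_0,\ |\zeta|\le C_1\}$. For large $n$, $d_{\beta_n,\alpha_n}$ has no zero on this set. By Hurwitz's theorem, it has a zero with $\operatorname{Im}\zeta>\sigma_0$.

Since the sequences were arbitrary, both statements hold for all $\alpha$ once $\beta$ is large. Lemma 4.2 gives the result with $\gamma=m\sigma_0$. $\square$

## 5. Appendix 2: Estimates on solutions of the Navier–Stokes equations

Fix $T\ge1$ larger than all the observation times. Constants in this section depend only on $\nu$ and $T$.

### 5.1. Bounds on solutions

Smooth solutions of (1.1) satisfy

$$\frac d{dt}\|u\|^2=-2\nu\|u\|_1^2,\qquad\frac d{dt}\|u\|_1^2=-2\nu\|u\|_2^2,\qquad\frac d{dt}\|u\|_2^2+\nu\|u\|_3^2\le C\|u\|_1^2\|u\|_2^2. \tag{5.1}$$

For the last of these, differentiate the equation for $\omega=\operatorname{curl}u$. Ladyzhenskaya's inequality then gives $\int|\nabla u||\nabla\omega|^2\le C\|u\|_1\|u\|_2\|u\|_3$.

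**Lemma 5.1.** *Let $u$ be a smooth solution. For $\tau>0$ put $\delta_\tau^2=\int_{\tau/4}^{\tau/2}\|u\|_1^2dt$. Then*

$$\|u(\tau)\|_2^2+\int_\tau^\infty\|u\|_3^2\,dt\le C\frac{\delta_\tau^2+\delta_\tau^4}{\tau^2},\qquad\int_\tau^{2\tau}\|\nabla u\|_{L^\infty}dt\le C(\delta_\tau+\delta_\tau^2).$$

**Proof.** Since $\|u\|_1$ is nonincreasing, $\|u(t)\|_1^2\le4\delta_\tau^2/\tau$ for $t\ge\tau/2$. Hence $\int_{\tau/2}^\infty\|u\|_2^2\le C\delta_\tau^2/\tau$, and $\|u(t')\|_2^2\le C\delta_\tau^2/\tau^2$ for some $t'\in[\tau/2,\tau]$. Integrating the last inequality in (5.1) from $t'$ gives the first bound. The second follows from Agmon's inequality in the form $\|\nabla u\|_{L^\infty}\le C(\tau^{-1/2}\|u\|_1+\tau^{1/2}\|u\|_3)$. $\square$

### 5.2. Bounds on differences of solutions

Recall that $P_K$ projects onto wave numbers of modulus less than $K$.

**Lemma 5.2.** *Let $R\ge2$, $K\ge1$ and $\mathcal E\ge0$, and put $\Theta=\mathcal E+R\log(KR)$. Suppose that $u_0$ and $v_0$ lie in*

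$$\mathcal B=\{g\in H:\|g\|\le R,\ \|(I-P_K)g\|^2\le\mathcal E\}.$$

*Then, for $0<t\le T$ and every $a$, the solutions of (1.1) and their tracers satisfy*

$$\|u(t)-v(t)\|+t^{1/2}\|u(t)-v(t)\|_{L^\infty}+|z_u(t,a)-z_v(t,a)|\le e^{C\Theta}\|u_0-v_0\|.$$

**Proof.** We first estimate the solutions of (3.1) and (3.2) for smooth $u_0\in\mathcal B$ and smooth $w(0)$. Put $t_0=K^{-2}R^{-3}$.

*Early times.* Since $\|\nabla P_Ku\|_{L^\infty}\le CK^2R$, we have $|\frac d{dt}\|P_Ku\|^2|\le CK^2R^3$. The energy identity gives

$$2\nu\int_0^{t_0}\|u\|_1^2dt\le\mathcal E+\|P_Ku_0\|^2-\|P_Ku(t_0)\|^2\le\mathcal E+C. \tag{5.2}$$

For $t\le t_0$, sum lemma 5.1 over $\tau=2^jt\le t_0$, $j\ge0$. Using (5.2) and the Cauchy–Schwarz inequality, we obtain

$$\int_t^{t_0}\|\nabla u\|_{L^\infty}\le C(\mathcal E+1)+C\sqrt{(\mathcal E+1)\big(1+\log(t_0/t)\big)}\le C(\mathcal E+1)+\tfrac14\log(t_0/t). \tag{5.3}$$

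*Later times.* Splitting the Fourier series at $\Lambda\ge2$, as in [4], gives

$$\|\nabla u\|_{L^\infty}\le C\sqrt{\log\Lambda}\,\|u\|_2+C\Lambda^{-1}\|u\|_3.$$

By (5.1), $\int_0^Tt\|u\|_2^2dt\le CR^2$. By lemma 5.1, $\int_{t_0}^T\|u\|_3dt\le CR^2/t_0$. With $\Lambda=R^2/t_0$ we get

$$\int_{t_0}^T\|\nabla u\|_{L^\infty}\le CR\sqrt{\log\Lambda\,\log(T/t_0)}+C\le CR\log(KR). \tag{5.4}$$

*The velocity.* The derivative $\frac d{dt}\|w\|^2$ is bounded above both by $C\|u\|_1^2\|w\|^2$ and by $2\|\nabla u\|_{L^\infty}\|w\|^2$. We use the first bound before $t_0$ and the second afterwards. By (5.2) and (5.4), $\|w(t)\|\le e^{C\Theta}\|w(0)\|$ on $[0,T]$.

Agmon's inequality and lemma 5.1 give $\|u(t)\|_{L^\infty}\le CR^{3/2}t^{-1/2}$. For $0<\sigma\le t/2$ let

$$\mathcal M=\sup_{0<s\le\sigma}s^{1/2}\|w(t-\sigma+s)\|_{L^\infty}.$$

The operators $e^{\nu s\Delta}:H\to L^\infty$ and $e^{\nu s\Delta}P\operatorname{div}:L^\infty\to L^\infty$ both have norm at most $Cs^{-1/2}$. Duhamel's formula therefore yields

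$$\mathcal M\le C\|w(t-\sigma)\|+CR^{3/2}(\sigma/t)^{1/2}\mathcal M.$$

Taking $\sigma=ctR^{-3}$, we obtain $\|w(t)\|_{L^\infty}\le e^{C\Theta}t^{-1/2}\|w(0)\|$.

*The tracers.* By (3.2), (5.3) and (5.4),

$$|Z(t,a)|\le\int_0^t\exp\Big(\int_s^t\|\nabla u\|_{L^\infty}\Big)\|w(s)\|_{L^\infty}ds\le e^{C\Theta}\|w(0)\|\int_0^Ts^{-3/4}ds.$$

Since $\mathcal B$ is convex, integration along segments proves the lemma for smooth data.

For general data, approximate by Fourier truncations, which remain in $\mathcal B$. By the estimate just proved, the solutions converge in $C([0,T];H)$ and in $L^1(0,T;L^\infty)$, and the trajectories converge uniformly. The limits solve (1.1) and (1.3), so they are the required solutions by uniqueness. $\square$

## 6. Conclusions

For the unforced Navier–Stokes equations on $\mathbb T^2$ we have shown two things.

(A) On the ball of radius $R$ in the energy space, the logarithm of the Lipschitz constant has exact order $R^2$. This holds for the solution map at any fixed positive time, and for Eulerian and Lagrangian observations (theorems 3.4 and 3.6).

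(B) Any positive Sobolev regularity lowers this order to $R^{1+o(1)}$ (theorem 3.7). Among the spaces $H^s$ with $s\ge0$, the energy space is therefore the only one in which the Lipschitz constant of the data misfit fails the Fernique growth condition (corollary 3.8).

A very wide range of scales is unavoidable in (A). By lemma 5.2, initial data of norm at most $R$ with wave numbers below $K$ can amplify errors by $e^{cR^2}$ only if $K$ is exponentially large in $R$.

We have not matched the constants $c$ and $C$ in (1.4), nor tried to remove the logarithm in (1.5). The lower bounds concern infinitesimal errors and the worst initial condition in a ball. Corollary 3.8(ii) shows that such initial conditions are too rare to destroy the moments of the local Lipschitz constant under a fixed Gaussian prior.
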